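# The Speed–Accuracy Trade-Off in Path Following: A Parameterization-Free Formula up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guiding vector field with prescribed physical speed lets the user choose how fast a robot moves along a path. However, it does not say how fast the robot *can* move when its actuators are limited and some path error is acceptable. We answer this question, up to constant factors in time and tolerance, for rest-to-rest motions whose first $k\ge2$ derivatives obey Euclidean-norm limits. For every continuous path and continuous tolerance profile $\varepsilon\ge0$, we define an explicit, parameterization-free sum $\Phi(\varepsilon)$ from tests on at most $k+3$ points at a time. We prove that the minimum time $T^*$ satisfies $C^{-1}T^*(C\varepsilon)\le\Phi(\varepsilon)\le CT^*(\varepsilon)$. The constant $C$ depends only on $k$, and not on the path, the tolerance, the limits or the dimension. The same formula holds for finite sequences of ball-shaped gates. For exact waypoints, it determines the minimum time within a constant factor with no loss of accuracy. For finite sequences of gates, we further reduce the tolerance factor to $1+\eta$ using convex programs, polynomially many in fixed dimension, with a time factor depending only on $k$ and $\eta$. The constants are not optimized.

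## I. Introduction

In path following, a robot receives a geometric curve and is free to choose its timing. The singularity-free guiding vector field (GVF) of [1] represents this freedom by a virtual coordinate $w$ and regulates the path error $x-f(w)$. Xiao et al. [2] recently made the physical speed of this field independent of the parameterization $f$. They also designed a curvature-aware speed that respects an acceleration limit when the error is zero. Their experiments judge this design by mean speed and path error together. This raises the question of which combinations of the two are achievable at all. Limits on jerk and snap also matter, since they arise when GVFs drive differentially flat vehicles such as those in [3].

When the error must be zero, the problem is time-optimal path parameterization. It is classical for acceleration limits [4], and there are numerical methods and optimality certificates for jerk limits [5]–[7]. When an error is allowed, or only waypoints are prescribed, the curve and its timing must be chosen together. Time allocation [8], [9], contouring control [10] and biconvex optimization [11] treat such nonconvex problems by local methods. Grid-based kinodynamic planning [12] gives approximation guarantees under speed and acceleration limits, but it needs a safety margin and its cost is exponential in the dimension.

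However, these methods do not identify the geometric quantity that determines the minimum time. Curvature is not that quantity: a ripple smaller than the tolerance has no effect, however large its curvature. Two special cases have been studied in analysis. If the visiting times are *given*, the problem is Whitney's extension problem [13], which Fefferman extended to data with tolerances [14]. If the timing is free but the error is *zero*, sums of roots of arc lengths decide whether a smooth parameterization exists. This was shown for scalar paths in [15] and for second derivatives of curves in [16], and the form of our sum is inspired by those works. Here the timing is free, errors are allowed, and several limits act at once.

**Contributions:** We give a formula for the speed–accuracy trade-off of rest-to-rest motions under Euclidean derivative limits.

1. It is a lower bound, up to a constant, on the time taken by any controller that respects the limits and the tolerance (Theorem 1).
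2. A greedy construction attains it, up to constant factors in time and tolerance (Theorem 2). The path may be nonsmooth, self-intersecting or of infinite length, and the constants depend only on the highest derivative order.
3. For exact waypoints, it gives a constant-factor estimate of the minimum time in polynomially many operations, in every dimension (Corollary 1).
4. For finitely many gates, convex programs reduce the tolerance factor to $1+\eta$, at a time factor that also depends on $\eta$ (Theorem 3).

## II. Preliminaries

Fix integers $k\ge2$ and $n\ge1$, and limits $A_1,\dots,A_k\in(0,\infty]$ with $A_k<\infty$. We write $|\cdot|$ for the Euclidean norm and for the length of an interval. The letter $C$ denotes positive constants that depend only on $k$ and may change from line to line. The notation $X\asymp Y$ means $X/C\le Y\le CX$.

**Definition 1** (Admissible motion). An admissible motion of duration $T$ is a map $x:\mathbb R\to\mathbb R^n$ with Lipschitz $(k-1)$-th derivative that is constant on $(-\infty,0]$ and on $[T,\infty)$, and satisfies $|x^{(m)}|\le A_m$ almost everywhere for $1\le m\le k$.

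A *course* is an ordered family of closed balls $G_w$, $w\in W$, called *gates*, with centers $p_w$ and radii $\varepsilon_w\ge0$. A motion *visits* the course if $x(t_w)\in G_w$ for some times $t_w\in[0,T]$ that are nondecreasing in $w$. We consider two kinds of course.

- In a *finite course*, $W=\{1,\dots,N\}$. A motion *completes* it if it visits it with $t_1=0$ and $t_N=T$. Gates of radius zero are waypoints.
- In a *path course*, $W=[0,1]$, and $p_w=f(w)$ and $\varepsilon_w=\varepsilon(w)$ are continuous. A motion *completes* it if
$$|x(t)-f(w)|\le\varepsilon(w)\tag{1}$$
along some continuous curve from $(0,0)$ to $(T,1)$ in the $(t,w)$-plane that is nondecreasing in both coordinates.

Thus (1) bounds the path error of [1], [2] at all times, and completing a course implies visiting it. Let $T^*(\varepsilon)\in[0,\infty]$ be the infimum of the durations of admissible motions that complete the course. We write $T^*(\lambda\varepsilon)$ when all radii are multiplied by $\lambda$.

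Let $S$ be a set of $m+1$ indices with distinct real nodes $u_i$, values $y_i$ and radii $\varepsilon_i$. Its divided difference and the corresponding uncertainty are
$$[S]y=\sum_{i\in S}c_i^Sy_i,\qquad \nu(S)=\sum_{i\in S}|c_i^S|\,\varepsilon_i,\qquad c_i^S=\prod_{j\in S\setminus\{i\}}\frac1{u_i-u_j}.$$
We set $c^S_i=0$ for $i\notin S$. We use three standard facts [17].

- **(D1)** $c^S$ is the only weight vector supported in $S$ that returns the coefficient of $u^m$ on every polynomial of degree at most $m$.
- **(D2)** For a function $F$, $[S]F$ is an average of $F^{(m)}/m!$ over the convex hull of the nodes.
- **(D3)** If $S'$ is obtained from $S$ by exchanging $i$ for $j$, then $c^S-c^{S'}=(u_i-u_j)c^{S\cup S'}$.

We also use the inequalities of Markov and Kolmogorov, and the interpolation inequality for intermediate derivatives on an interval [17]. Taking inner products with unit vectors shows that they hold in $\mathbb R^n$ with the scalar constants.

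**Question:** Can $T^*(\varepsilon)$ be read off from the geometry of the course, without searching over timings?

## III. A Parameterization-Free Bound on the Traversal Time

We first normalize the limits.

**Assumption 1.** The limits are log-convex: $A_m^{\,j-i}\le A_i^{\,j-m}A_j^{\,m-i}$ for $1\le i<m<j\le k$.

*Remark 1.* This assumption, which is in force from now on, loses only a constant. By Kolmogorov's inequality, an admissible motion slowed down by a factor $C$ obeys the largest log-convex minorant of the limits. Hence the theorems hold for arbitrary limits if the quantities below are computed from that minorant. ◁

Set $\omega(0)=0$. For $r>0$ and $1\le m\le k$, define
$$\omega(r)=\max_{1\le j\le k}\Big(\frac r{A_j}\Big)^{1/j},\qquad a_m(r)=\min_{m\le j\le k}\frac{A_j\,\omega(r)^j}{r},\qquad M_m(r)=a_m(r)\,r^{1-m}.\tag{2}$$
Also set $a_0=1$ and $M_0(r)=r$. Up to a constant, $\omega(r)$ is the duration of a straight move of length $r$. If $A_k$ is the only finite limit, then $\omega(r)=(r/A_k)^{1/k}$ and $M_m(r)=r^{1-m}$.

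The function $\omega$ is increasing and $\omega(r)/r$ is nonincreasing. The sequence $A_j\omega(r)^j/r$ is log-convex and attains its minimum $1$ at some index $m_0=m_0(r)$. Therefore
$$a_m=1\quad(m\le m_0),\qquad a_m=A_m\omega(r)^m/r\quad(m\ge m_0),\tag{3}$$
and $a_0,\dots,a_k$ is finite, nondecreasing and log-convex.

For $m\ge1$, the function $M_m$ is continuous and is piecewise equal to $r^{1-m}$ or $A_m(\omega(r)/r)^m$. Hence it is nonincreasing. Since $r^mM_m(r)$ is nondecreasing,
$$M_m(r')\le2^mM_m(r)\qquad\text{whenever }r\le2r'.\tag{4}$$

**Definition 2** (Bent stretch). A *stretch* is an interval $J$ of the ordered set $W$. A *baseline* is a pair $w<w'$ with
$$\ell:=|p_{w'}-p_w|>10(\varepsilon_w+\varepsilon_{w'}).$$
Its length is $\ell$ and its direction is $e=(p_{w'}-p_w)/\ell$. The *size* $d(J)$ is the supremum of the lengths of the baselines in $J$, or $0$ if there are none.

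Given a baseline, use the nodes $u_i=e^\top p_i$ and consider the tests
$$|p_j-p_i|\le2(u_j-u_i)+3(\varepsilon_i+\varepsilon_j)\qquad(i<j\text{ in }J),\tag{5}$$
$$|[S]p|\le M_m(\ell)+3\nu(S)\qquad(2\le m\le k),\tag{6}$$
where $S$ ranges over sets of $m+1$ gates of $J$ with distinct nodes. The stretch $J$ is *bent* if one of these tests fails for some baseline in $J$.

We propose the following formula:
$$\boxed{\ \Phi(\varepsilon)=\omega\big(d(W)\big)+\sup\sum_l\omega\big(d(J_l)\big)\ }\tag{7}$$
where the supremum is over finite families of disjoint bent stretches.

*Remark 2.* The formula uses only the gates and their order, so it is invariant under increasing reparameterizations. Each bend is witnessed by at most $k+3$ gates. A stretch containing a bent stretch is bent. Deleting gates or enlarging radii cannot increase $\Phi$.

Under an acceleration limit alone, (6) compares the curvature, discounted by the tolerance, with $1/\ell$. The associated speed is $\ell/\omega(\ell)=\sqrt{A_2\ell}$. This is the usual curvature-limited speed, on which the design in [2] is also based. ◁

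To prove the lower bound, we show that a motion cannot cross a bent stretch quickly at nearly constant velocity. For a compact interval $I\subset[0,T]$, put $v_I=\max_I|\dot x|$ and $D_I=v_I|I|$. For $0<\alpha\le1/10$, call $I$ *$\alpha$-cruising* if $D_I>0$ and
$$|I|\le\alpha\,\omega(D_I),\qquad |\dot x(t)-\dot x(t')|\le\alpha v_I\quad(t,t'\in I).\tag{8}$$

**Lemma 1.** *Let $x$ be admissible with duration $T$. If the intervals $I_l\subset[0,T]$ have disjoint interiors and none is $\alpha$-cruising, then $\sum_l\omega(D_{I_l})\le CT/\alpha$.*

*Proof:* We first prove a vector-valued form of an estimate of Tarama [18] (see also [19]), with a constant independent of $n$. Let $1\le q<k$, and let $g\in W^{q,\infty}(\mathbb R;\mathbb R^n)$ vanish outside $[0,T]$ and satisfy $|g^{(q)}|\le1$. Then
$$\int_{\{g\ne0\}}|g'|\,|g|^{1/q-1}\,dt\le CT.\tag{9}$$

This is clear for $q=1$, so let $q\ge2$. At a point $t_0$ with $g(t_0)\ne0$, put
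$$\tau=\max_{0\le i<q}|g^{(i)}(t_0)|^{1/(q-i)}\in(0,T].$$
It suffices to bound the integral over $|t-t_0|<\tau/6$ by $C\tau$. Indeed, every compact subset of $\{g\neq0\}$ is covered by finitely many such intervals with overlap at most two, all lying in $[-T,2T]$.

Replacing $g$ by $\tau^{-q}g(t_0+\tau\,\cdot)$, we may assume $t_0=0$ and $\tau=1$. On $B=[-1/6,1/6]$, all derivatives of orders $0,\dots,q$ have norm at most $2$. Hence there are $i<q$ and a unit vector $\xi$ such that $\varphi=\xi^\top g$ satisfies $\varphi^{(i)}\ge1/2$ on $B$. If $i=0$, the integrand is bounded on $B$.

Suppose $i\ge1$, and let $0<h\le2$. By Rolle's theorem, $\{|\varphi|\le h\}\cap B$ consists of at most $q$ intervals. Taking an $i$-th finite difference shows that each has length at most $Ch^{1/i}\le Ch^{1/q}$.

On one such interval, write $g=P+R$, where $P$ is a Taylor polynomial of degree less than $q$. Then $|R|\le Ch$ and $\int|R'|\le Ch$. Where $|g|\le h$, we have $|P|\le Ch$. The set $\{|P|\le Ch\}$ consists of at most $q$ intervals, and Markov's inequality gives $\int|P'|\le Ch$ on each. Thus
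$$\int_{B\cap\{|g|\le h\}}|g'|\le Ch.$$
Summing over dyadic $h$ bounds the integral over $B$ by $C\sum_hh^{1/q}\le C$. This proves (9).

We return to the intervals $I_l$. Those with $D_I=0$ contribute nothing. Those violating the first condition in (8) contribute at most $T/\alpha$.

Let $I$ violate the second condition. For $m\ge2$ with $A_m<\infty$, take $g=\dot x/A_m$ and $q=m-1$. Since $g'=0$ almost everywhere on $\{g=0\}$, the part of (9) over $I$ is at least $\alpha(v_I/A_m)^{1/(m-1)}$. Moreover, the weighted arithmetic–geometric mean inequality gives
$$(D_I/A_m)^{1/m}\le(v_I/A_m)^{1/(m-1)}+|I|.$$
For $m=1$, we have $D_I/A_1\le|I|$. Summing over the intervals and over $m$ completes the proof. □

**Lemma 2.** *Let $I$ be $\alpha$-cruising for an admissible motion $x$, and let $e_0$ be the direction of $\dot x$ at a time of maximal speed in $I$. Let $e$ be a unit vector with $|e-e_0|\le1/4$. Then $e^\top x$ is increasing on $I$, and $x=\Gamma(e^\top x)$ on $I$ for a curve $\Gamma:\mathbb R\to\mathbb R^n$ with*
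$$\Big|\Gamma'-\frac{e_0}{e^\top e_0}\Big|\le C\alpha,\qquad|\Gamma^{(m)}|\le C\alpha M_m(D_I)\quad(2\le m\le k).\tag{10}$$

*Proof:* Write $D=D_I$, $a_m=a_m(D)$, and $X(s)=x(\min I+|I|s)/D$ for $s\in[0,1]$. By (8),
$$|X'-e_0|\le\alpha,\qquad|X^{(m)}|\le\alpha^mA_m\omega(D)^m/D.$$
In particular, $|X^{(m_0)}|\le\alpha$. Since $\max|X'|=1$, we have $m_0\ge2$. Interpolation applied to $X'-e_0$ gives $|X^{(m)}|\le C\alpha$ for $2\le m\le m_0$. Together with (3), this yields $|X^{(m)}|\le C\alpha a_m$ for $2\le m\le k$.

The function $U=e^\top X$ satisfies $1/2\le U'\le1$. Let $Y=X\circ U^{-1}$, so that $|Y'-e_0/(e^\top e_0)|\le C\alpha$. For $m\ge2$, the chain rule expresses $Y^{(m)}$ as a fixed linear combination of terms
$$(U')^{-p}X^{(j_0)}U^{(j_1)}\cdots U^{(j_l)},\qquad j_i\ge1,\quad\sum_i(j_i-1)=m-1.$$
At least one $j_i$ exceeds $1$. Log-convexity and $a_1=1$ give $\prod_ia_{j_i}\le a_m$. Hence $|Y^{(m)}|\le C\alpha a_m$.

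Subtract from $Y$ the affine map of slope $e_0/(e^\top e_0)$ that agrees with it at one endpoint. The remainder is defined on an interval of length between $1/2$ and $1$. Its $m$-th derivative is bounded by $C\alpha a_m$ for $0\le m\le k$. Extend it to $\mathbb R$ by Hestenes reflection [20] and a fixed cutoff. The bounds persist because $a_m$ is nondecreasing. Add back the affine map and set $\Gamma(u)=DY(u/D)$. □

**Theorem 1** (Lower bound). *If an admissible motion of duration $T$ visits a course, then $\Phi(\varepsilon)\le CT$. In particular, $\Phi(\varepsilon)\le CT^*(\varepsilon)$.*

*Proof:* The two visiting points of a baseline of length $\ell$ are at least $0.9\ell$ apart. The motion has length at most $A_mT^m$ for every $m$. Hence $\omega(d(W))\le2T$.

Let $J$ be bent, and let $I$ be the smallest compact interval containing its visiting times. Then $0<d(J)\le2D_I$. We claim that $I$ is not $\alpha$-cruising if $\alpha=\alpha(k)$ is small enough.

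Suppose that it is, and take any baseline in $J$, with length $\ell$ and direction $e$. The displacement between its two visiting points makes an angle of at most $\arcsin0.1$ with $e$, and at most $\arcsin\alpha$ with $e_0$. Thus $|e-e_0|\le1/4$. By Lemma 2 and (4), for small $\alpha$,
$$|\Gamma'|\le2,\qquad|\Gamma^{(m)}|\le M_m(\ell)\quad(2\le m\le k).$$

For $i<j$ in $J$, it follows that $|x(t_j)-x(t_i)|\le2e^\top(x(t_j)-x(t_i))$. Replacing the visiting points by the centers gives (5). Also, $|u_i-e^\top x(t_i)|\le\varepsilon_i$, so $|p_i-\Gamma(u_i)|\le3\varepsilon_i$. Then (D2) gives (6). Thus $J$ passes all its tests, a contradiction.

Disjoint stretches give time intervals with disjoint interiors. Lemma 1 now bounds the sum in (7) by $CT$. □

*Remark 3.* Theorem 1 allows the robot to leave the tolerance tube between visits. It also allows a continuous virtual coordinate $w(t)$ that sometimes moves backward, as may happen under a GVF: take $t_w$ to be the first time the value $w$ is reached. ◁

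## IV. Design of Near-Time-Optimal Motions

We now show that bends are the only source of delay. The first step turns the tests into a smooth curve. The following lemma is a one-dimensional relative of the theorems in [13], [14]. We need it with $k+1$ points, arbitrary radii and a separate bound at each order, so we give a full proof.

**Lemma 3.** *Let $1=a_0=a_1\le\dots\le a_k$ be log-convex. Consider finitely many distinct nodes $u_i$, values $y_i\in\mathbb R^n$ and radii $\varepsilon_i\ge0$. Suppose that*
$$|[S]y|\le a_m+\nu(S)\qquad\text{whenever }\#S=m+1,\ 0\le m\le k.$$
*Then there is $H:\mathbb R\to\mathbb R^n$, with Lipschitz $(k-1)$-th derivative, such that*
$$|H(u_i)-y_i|\le C\varepsilon_i,\qquad|H^{(m)}|\le Ca_m\quad(0\le m\le k).$$
*If all radii vanish, the case $m=0$ may be omitted from both the hypothesis and the derivative bounds.*

*Proof:* In Steps 1 and 2, we enlarge the radii slightly so that they are positive and the numbers $\nu(S)$ are distinct. The Arzelà–Ascoli theorem removes this perturbation at the end of Step 2.

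*1) Exchange chains.* We claim that any two sets $S,S'$ of $m+1$ indices are joined by a chain of at most $C$ single exchanges inside $S\cup S'$, along which
$$\nu\le\max\{\nu(S),\nu(S')\}.$$
The argument is the exchange method of discrete Chebyshev approximation [21].

Let $R\subset S\cup S'$ have $m+1$ elements. Let $P$ be the polynomial of degree at most $m$ with $P(u_i)=\varepsilon_i\operatorname{sgn}c_i^R$ on $R$. By (D1), $\nu(R)=[R]P=[R']P$ for every $R'$ of the same size. If $|P(u_j)|\le\varepsilon_j$ throughout $S\cup S'$, then $R$ minimizes $\nu$ among these subsets.

Otherwise, choose $j$ with $|P(u_j)|>\varepsilon_j$. The weight vectors $c$ supported in $R\cup\{j\}$ that return the coefficient of $u^m$ form a line through $c^R$, parameterized by $c_j$. Near $c^R$,
$$\sum_i\varepsilon_i|c_i|=\nu(R)-c_jP(u_j)+\varepsilon_j|c_j|,$$
which decreases in one direction. This convex, piecewise linear function attains its minimum on the line at a point where some weight vanishes. By (D1), that point is $c^{R'}$ for a single exchange $R'$ of $R$, and $\nu(R')<\nu(R)$.

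Descending from both $S$ and $S'$ to the unique minimizer proves the claim.

*2) The case $a_m\equiv1$.* This step is valid for every order $k\ge1$. By a fixed partition of unity, it suffices to treat the nodes in an interval $Q$ of length $2$ and to bound $H$ on $Q$. Write $\operatorname{diam}S$ for the diameter of the nodes of $S$.

For $m=k,k-1,\dots,0$, we subtract from the data a function whose derivatives of orders $0,\dots,k$ are bounded by $C$ on $Q$, so that the residual $z$ satisfies
$$|[S]z|\le C\big(\nu(S)+(\operatorname{diam}S)^{k-m}\big)\qquad(\#S=m+1).\tag{11}$$
For $m=k$ this is the hypothesis, and for $m=0$ it is the desired conclusion. By (D2), every residual also satisfies $|[S]z|\le C(1+\nu(S))$ at all orders up to $k$.

Assume (11) at order $m+1$, and put $q=k-m$. Let $R,R'$ have $m+1$ elements and differ by exchanging $i$ for $j$. By (D3), $|u_i-u_j|\,\nu(R\cup R')\le\nu(R)+\nu(R')$, and hence
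$$|[R]z-[R']z|\le C\big(\nu(R)+\nu(R')+\operatorname{diam}(R\cup R')^q\big).$$
By Step 1, the same estimate holds for any two sets of $m+1$ indices.

For each such set, define the 1-Lipschitz function
$$\sigma_S(u)=\nu(S)^{1/q}+\operatorname{diam}(S\cup\{u\}).$$
Add a dummy set $*$ with $[*]z=0$ and $\sigma_*\equiv1$. Then, for all $u$ and all $S,S'$, including the dummy,
$$|[S]z-[S']z|\le C\big(\sigma_S(u)+\sigma_{S'}(u)\big)^q.\tag{12}$$

The function $\sigma=\min_S\sigma_S$ is 1-Lipschitz and takes values in $(0,1]$. Take a Whitney partition of unity $\{\chi_l\}$ of bounded overlap, with $\chi_l$ supported in $|u-v_l|\le\sigma(v_l)/2$ and $|\chi_l^{(j)}|\le C\sigma(v_l)^{-j}$. Choose $S_l$ with $\sigma_{S_l}(v_l)=\sigma(v_l)$, and set
$$g=\sum_l\chi_l\,[S_l]z.$$

On the support of $\chi_l$, we have $\sigma_S(v_l)\le2\sigma_S(u)$ for every $S$. So (12) gives $|[S_l]z-[S]z|\le C\sigma_S(u)^q$ there. Consequently,
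$$|g(u)-[S]z|\le C\sigma_S(u)^q,\qquad|g^{(j)}(u)|\le C\sigma(u)^{q-j}\le C\quad(1\le j\le q).$$
The second bound uses $\sum_l\chi_l^{(j)}=0$. Taking $S=*$ in the first gives $|g|\le C$.

Let $F$ be the $m$-fold primitive of $m!\,g$ from the center of $Q$. Its derivatives of orders $0,\dots,k$ are bounded by $C$ on $Q$. On the convex hull of $S$, we have $\sigma_S=\nu(S)^{1/q}+\operatorname{diam}S$. Therefore (D2) shows that $z-F$ satisfies (11) at order $m$.

*3) General bounds.* We add one order at a time. Step 2 at order one gives a function $F$ with errors at most $C\varepsilon_i$ and $|F|,|F'|\le C$.

Suppose that $F$ has errors at most $C\varepsilon_i$ and $|F^{(m)}|\le Ca_m$ for $m<j$. Put $\delta=a_{j-1}/a_j$. Let $\widetilde F$ be the convolution of $F$, at scale $\delta$, with a fixed smooth compactly supported kernel of integral one whose moments of orders $1,\dots,k$ vanish. Then
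$$|\widetilde F^{(m)}|\le Ca_m\quad(m\le j),\qquad|(F-\widetilde F)^{(m)}|\le Ca_j\delta^{j-m}\quad(0\le m<j).$$

The residual $z=y-\widetilde F$ satisfies
$$|[S]z|\le C\big(\nu(S)+a_j\delta^{j-m}\big)\qquad(\#S=m+1,\ 0\le m\le j).$$
For $m<j$, this follows by writing $z=(y-F)+(F-\widetilde F)$. For $m=j$, it follows from the hypothesis and (D2).

Rescale the nodes by $\delta$, and the values and radii by $a_j\delta^j$. Step 2 at order $j$ then fits $z$ within $C\varepsilon_i$ by a function whose $m$-th derivative is bounded by $Ca_j\delta^{j-m}$. By log-convexity, this is at most $Ca_m$. Adding $\widetilde F$ completes the induction.

If all radii vanish, we may start instead from the piecewise linear interpolant, extended by constants. The bound on $|F|$ itself is used only to bound $|H|$, which proves the last assertion. □

**Lemma 4.** *Suppose $|\Gamma^{(m)}|\le KM_m(r)$ for $1\le m\le k$. Then any arc of $\Gamma$ of parameter length at most $Kr$ is traversed monotonically by an admissible motion of duration $C_K\,\omega(r)$, where $C_K$ depends only on $k$ and $K$.*

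*Proof:* Let $\chi$ be a fixed smooth monotone step from $0$ to $1$ on $[0,1]$. For an arc with parameter interval $[s_0,s_1]$, set $x(t)=\Gamma\big(s_0+(s_1-s_0)\chi(t/\tau)\big)$. The chain rule and (2) give
$$|x^{(m)}|\le C_K\tau^{-m}\sum_{j=1}^mr^jM_j(r)\le C_KA_m\big(\omega(r)/\tau\big)^m.$$
Choose $\tau$ to be a sufficiently large multiple of $\omega(r)$. □

Since $M_1=1$, Lemma 4 also applies to straight segments.

**Theorem 2** (Speed–accuracy formula). *There is a constant $C$, depending only on $k$, such that every finite course and every path course satisfies*
$$C^{-1}\,T^*(C\varepsilon)\le\Phi(\varepsilon)\le C\,T^*(\varepsilon).\tag{13}$$

*Proof:* The second inequality is Theorem 1. For the first, Steps 1 and 2 treat finite courses, and Step 3 treats paths.

*1) A stretch that is not bent.* Let $J$ be such a stretch, and let $o$ be one of its gates of smallest radius. A gate of $J$ either forms a baseline with $o$ or has its center within $20\varepsilon_i$ of $p_o$. Hence
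$$|p_i-p_o|\le\max\{d(J),20\varepsilon_i\}\qquad(i\in J).\tag{14}$$
This inequality holds for bent stretches as well. If $d(J)=0$, let the robot rest at $p_o$.

Otherwise, take a baseline of length $\ell=d(J)$ and direction $e$, and translate so that $p_o=0$. Put $y_i=p_i-u_ie\in e^\perp$. Among gates with the same node, retain one of smallest radius. By (5), each discarded center $p_i$ is within $6\varepsilon_i$ of the retained one.

After rescaling by $\ell$, inequalities (14), (5) and (6) are the hypotheses of Lemma 3 at orders $0$, $1$ and $2,\dots,k$, up to a factor $20$. We obtain $H$, which we project onto $e^\perp$. The curve $\Gamma(u)=ue+H(u)$ satisfies
$$|\Gamma(u_i)-p_i|\le C\varepsilon_i\quad(i\in J),\qquad|H^{(m)}|\le CM_m(\ell)\quad(0\le m\le k).$$

To restore the order of the visits, put
$$s_i=\max_{j\in J,\ j\le i}\big(u_j-\tfrac32\varepsilon_j\big).$$
This sequence is nondecreasing, and (5) gives $|s_i-u_i|\le\frac32\varepsilon_i$. Now clip each $s_i$ to $[-\ell,\ell]$. By (14), this moves it by at most $22\varepsilon_i$.

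The points $q_i=\Gamma(s_i)$ therefore satisfy $|q_i-p_i|\le C\varepsilon_i$. By Lemma 4, a motion from the first to the last of them visits them in order in time $C\omega(\ell)$. It stays within $C\ell$ of $p_o$. Since $|\Gamma'|\le C$ and $e^\top\Gamma(u)=u$,
$$\text{the distance traveled from }q_i\text{ to }q_{i+1}\text{ is at most }C|q_{i+1}-q_i|.\tag{15}$$

*2) Joining the stretches.* We partition the course greedily, as in ordered stabbing [22]. Starting from the first unused gate, add gates for as long as the stretch is not bent. This gives $J_1,\dots,J_L$. If $L=1$, Step 1 finishes the construction.

Let $L\ge2$. For $l<L$, define $U_l=J_l\cup J_{l+1}$, and put $U_L=U_{L-1}$. For $l<L$, also define $V_l=U_l\cup U_{l+1}$. All $U_l$ and $V_l$ are bent.

Let $r_l=d(U_l)$, and let $z_l$ be the center of a smallest gate of $U_l$. Since $U_l$ contains a baseline, this gate has radius less than $r_l/20$. Whether or not the gates centered at $z_l$ and $z_{l+1}$ form a baseline, it follows that
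$$|z_l-z_{l+1}|\le d(V_l).$$

There are two cases for the piece of motion that serves $J_l$.

- If all radii in $J_l$ are at least $r_l/20$, let the robot rest at $z_l$. By (14) for $U_l$, its errors are at most $20\varepsilon_i$.
- Otherwise, (14) for $U_l$ places the center of the smallest gate of $J_l$ within $r_l$ of $z_l$. We then use the motion from Step 1.

In both cases, the piece takes time at most $C\omega(r_l)$ and stays within $Cr_l$ of $z_l$. Join consecutive pieces by straight moves, whose lengths are at most $Cd(V_l)$. The resulting motion is admissible, satisfies (15), and completes the course with radii $C\varepsilon_i$. Its duration is at most $C\widehat\Phi$, where
$$\widehat\Phi=\omega(d(W))+\sum_{l<L}\omega(d(V_l)).\tag{16}$$
The stretches $V_l$ split into three families of disjoint bent stretches. Hence $\widehat\Phi\le3\Phi$.

*3) Path courses.* Assume $\Phi<\infty$, and let $\delta>0$. Choose $0=w_1<\dots<w_N=1$ so that $f$ and $\varepsilon$ vary by at most $\delta$ on each $[w_i,w_{i+1}]$. Apply Step 2 to the centers $f(w_i)$ and radii $\varepsilon(w_i)+\delta$. By Remark 2, the duration is at most $T=C\Phi$, and we extend the motion to duration $T$ by resting.

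By (15),
$$|x(t)-f(w)|\le C(\varepsilon(w)+\delta)$$
along the polygon through the points $(t_i,w_i)$ and $(T,1)$. Parameterized by $t+w$, these polygons are uniformly Lipschitz. The motions are bounded in $W^{k,\infty}$. Letting $\delta\to0$ along a subsequence gives an admissible motion that satisfies (1) with tolerance $C\varepsilon$. □

**Corollary 1** (Exact waypoints). *For $N$ ordered waypoints in $\mathbb R^n$, the minimum time satisfies $T^*\asymp\Phi\asymp\widehat\Phi$. For fixed $k$, the sum $\widehat\Phi$ is computed with a number of arithmetic operations, roots and comparisons that is polynomial in $N$ and $n$.*

*Proof:* Zero radii are unchanged by the factor $C$. Thus $T^*\le C\widehat\Phi\le C\Phi\le CT^*$. The greedy partition examines at most $N$ stretches, and each involves $O(N^{k+3})$ tests. □

For positive radii, the enlargement in (13) cannot simply be dropped. Gates on a line with centers $(-1)^i$ and radii $1/2$ contain no baseline, so $\Phi=0<T^*$ when $N\ge2$. However, the enlargement becomes arbitrarily small if convex programs replace the explicit tests.

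**Theorem 3** (Nearly exact tolerance). *Let $0<\eta\le1$, and consider a finite course with $N$ gates. At most $N(C/\eta)^n$ second-order cone programs, of polynomial size for fixed $k$, determine an admissible motion that completes the course with radii $(1+\eta)\varepsilon_i$ in time at most $C_\eta T^*(\varepsilon)$. Here $C_\eta$ depends only on $k$ and $\eta$.*

*Proof:* Put $\theta=\eta/C_1$ and $\alpha=\theta/C_2$, where $C_1,C_2$ are sufficiently large constants depending on $k$. Fix an $\alpha$-net of the unit sphere with at most $(C/\eta)^n$ points.

For a stretch $J$, let $\mu(J)$ be its smallest radius, and define
$$\rho(J)=\min_{z\in\mathbb R^n}\max_{i\in J}\operatorname{dist}(z,G_i),$$
with minimizer $z(J)$. We *accept* $J$ if $\rho(J)\le\theta\mu(J)$.

Otherwise, we accept $J$ if the following program is feasible for some $e$ in the net. Its nodes are $u_i=e^\top p_i$. Its unknowns are a nondecreasing sequence $s_i$ and vectors $y_i\in e^\perp$, equal at equal nodes. Its constraints are
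$$|s_ie+y_i-p_i|\le(1+\theta)\varepsilon_i,\qquad|[S]y|\le\theta M_m(\rho(J))\quad(\#S=m+1,\ 1\le m\le k),\tag{17}$$
where $S$ has distinct nodes. A stretch that is not accepted is *rejected*.

*1) Cruising implies acceptance.* Suppose that an admissible motion visits $J$ within an $\alpha$-cruising interval $I$, and that $\rho(J)>\theta\mu(J)$. Then $0<\rho(J)\le D_I$.

Choose $e$ in the net with $|e-e_0|\le\alpha$. Let $H$ be the projection onto $e^\perp$ of the curve in Lemma 2. By (10),
$$|H^{(m)}|\le C\alpha M_m(D_I)\le\theta M_m(\rho(J))\qquad(1\le m\le k).$$
Put $s_i=e^\top x(t_i)$ and $y_i=H(u_i)$. Since $x(t_i)=s_ie+H(s_i)$ and $|s_i-u_i|\le\varepsilon_i$, these values satisfy (17).

*2) Traversing an accepted stretch.* Write $\rho=\rho(J)$ and $\mu=\mu(J)$. If $\rho\le\theta\mu$, rest at $z(J)$.

Otherwise, apply the last assertion of Lemma 3, suitably rescaled, to a solution of (17). It gives $H:\mathbb R\to e^\perp$ with $H(u_i)=y_i$ and $|H^{(m)}|\le C\theta M_m(\rho)$ for $m\ge1$. Put $\Gamma(u)=ue+H(u)$. Since $|s_i-u_i|\le2\varepsilon_i$,
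$$|\Gamma(s_i)-p_i|\le(1+C\theta)\varepsilon_i\le2\varepsilon_i.$$

Let $o$ be a smallest gate of $J$, and put $R=(\rho+\mu)/\theta\le C_\eta\rho$. The triangle inequality through $z(J)$ gives
$$|\Gamma(s_o)-p_i|\le\varepsilon_i+3\theta R\qquad(i\in J).$$
Clip each $s_i$ to $[s_o-R,s_o+R]$. If $s_i$ is changed, then
$$R\le|\Gamma(s_i)-\Gamma(s_o)|\le3\varepsilon_i+3\theta R,$$
so $R\le6\varepsilon_i$.

Because $|H'|\le C\theta$, the clipped point is within $C\theta R$ of the segment $[\Gamma(s_o),\Gamma(s_i)]$. Both ends of this segment are within $(1+C\theta)\varepsilon_i$ of $p_i$. Thus the clipped point is within $(1+\eta)\varepsilon_i$ of $p_i$, for $C_1$ large. Lemma 4 traverses the clipped arc in time $C_\eta\omega(\rho)$, and the arc lies within $C_\eta\rho$ of $p_o$.

*3) Joining the stretches.* Form $J_l$, $U_l$ and $V_l$ as in Theorem 2, extending each $J_l$ until the next extension is rejected. If there is only one stretch, Step 2 applies directly.

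Otherwise, put $r_l=\rho(U_l)$ and $z_l=z(U_l)$. Each $U_l$ contains a rejected stretch, so $\mu(U_l)<r_l/\theta$. Its smallest gate is within $r_l$ of $z_l$, and the smallest gates of $U_l$ and $U_{l+1}$ are both within $\rho(V_l)$ of $z(V_l)$. Hence $|z_l-z_{l+1}|\le C_\eta\rho(V_l)$.

If $\theta\mu(J_l)\ge r_l$, serve $J_l$ by resting at $z_l$. Otherwise, use Step 2, whose motion then stays within $C_\eta r_l$ of $z_l$. Joining the pieces by straight moves gives a total duration of at most
$$C_\eta\Big(\omega(\rho(W))+\sum_{l<L}\omega(\rho(V_l))\Big).$$

Finally, let an admissible motion of duration $T$ visit the original course. Its length bounds $\rho(W)$, so $\omega(\rho(W))\le T$. By Step 1, the interval $I_l$ in which it visits $V_l$ is not $\alpha$-cruising. Also, $\rho(V_l)\le D_{I_l}$. Lemma 1, applied to three disjoint families, bounds the sum by $CT/\alpha$. □

## V. Analytical Comparison and Examples

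In both examples, the tolerance is constant and $A_k=1$ is the only finite limit.

### A. Example 1: A Rippled Path

Let $f(w)=\big(w,\ h\cos(\pi w/\Delta)\big)$ for $0\le w\le L=N\Delta$, where $N$ is a positive integer and $0<h\le\Delta$. Suppose $\varepsilon\le h/20$.

Any two crests form a horizontal baseline. For $k+1$ consecutive extrema,
$$|[S]p|-3\nu(S)=\frac{2^k(h-3\varepsilon)}{k!\,\Delta^k}.$$
By (6), every stretch of horizontal length $\ell_0=C(\Delta^k/h)^{1/(k-1)}$ is bent, for $C$ large. Hence $C\Phi\ge L^{1/k}+L\ell_0^{1/k-1}$. Conversely, the motion $f(L\chi(t/\tau))$ has $k$-th derivative at most $C(L+hN^k)/\tau^k$. With Theorem 1, this gives
$$T^*(\varepsilon)\asymp L^{1/k}+Nh^{1/k}\qquad(\varepsilon\le h/20).$$

For $\varepsilon\ge h$, the straight line is allowed, and $T^*(\varepsilon)\le CL^{1/k}$. Therefore every speed assignment that keeps the robot exactly on this path is slower than necessary, at that tolerance, by a factor that tends to infinity with $N$.

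### B. Example 2: A Path of Infinite Length

Let $f$ be the Koch curve with unit base, and let $0<\varepsilon\le1/30$. Choose the largest $j$ with $3^{-j}\ge30\varepsilon$.

The endpoints of each of the $4^j$ arcs of generation $j$ form a baseline. Each such arc contains a chord of generation $j+2$ directed at $120^\circ$ to that baseline, which violates (5). Taking every other arc gives $\Phi\ge\frac12\,4^j3^{-j/k}$.

Conversely, stopping at each vertex of the polygon of generation $j+5$ meets the tolerance and takes time at most $C4^j3^{-j/k}$. Hence
$$T^*(\varepsilon)\asymp\varepsilon^{\,1/k-\log_34}.$$

## VI. Conclusion

We have characterized the speed–accuracy trade-off of rest-to-rest path following under Euclidean derivative limits, up to constant factors in time and tolerance. Each bent stretch costs the time of a straight move of the same size. No controller avoids these costs, and a greedy construction incurs no others. The characterization is independent of the parameterization and covers rough paths, gates and exact waypoints.

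The constants have not been optimized, and the constructed motions are open-loop references that stop between stretches. Obtaining small constants for jerk and snap, and attaining the same guarantee by GVF feedback under disturbances, are left for future work.

## References

[1] W. Yao, H. G. de Marina, B. Lin, and M. Cao, "Singularity-free guiding vector field for robot navigation," *IEEE Trans. Robot.*, vol. 37, 2021.

[2] Z. Xiao, S. Luo, Y. Lu, M. Xiao, W. Yao, B. Lin, X. Cheng, and Y. Wang, "Decoupling physical speed from path parameterization in singularity-free guiding vector fields," arXiv:2609.19726, 2026.

[3] J. P. van Gool, H. G. de Marina, B. Jayawardhana, and S. Ahmed, "Flatness-based geometric path following via guiding vector fields," arXiv:2610.08486, 2026.

[4] J. Bobrow, S. Dubowsky, and J. Gibson, "Time-optimal control of robotic manipulators along specified paths," *Int. J. Robot. Res.*, vol. 4, 1985.

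[5] H. Pham and Q.-C. Pham, "On the structure of the time-optimal path parameterization problem with third-order constraints," arXiv:1609.05307, 2016.

[6] Y. Wang, J. Yan, C. Hu, and Z. Li, "Reachability-augmented dual dynamic programming for optimal path parameterization," arXiv:2605.19089, 2026.

[7] "Fast jerk-limited time-optimal path parameterization with global optimality certificates," arXiv:2612.21150, 2026.

[8] D. Mellinger and V. Kumar, "Minimum snap trajectory generation and control for quadrotors," in *Proc. IEEE ICRA*, 2011.

[9] P. Foehn, A. Romero, and D. Scaramuzza, "Time-optimal planning for quadrotor waypoint flight," *Sci. Robot.*, vol. 6, 2021.

[10] A. Romero, S. Sun, P. Foehn, and D. Scaramuzza, "Model predictive contouring control for time-optimal quadrotor flight," *IEEE Trans. Robot.*, vol. 38, 2022.

[11] T. Marcucci et al., "A biconvex method for minimum-time motion planning through sequences of convex sets," arXiv:2504.18978, 2025.

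[12] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, 1993.

[13] H. Whitney, "Differentiable functions defined in closed sets. I," *Trans. Amer. Math. Soc.*, vol. 36, 1934.

[14] C. Fefferman, "Interpolation and extrapolation of smooth functions by linear operators," *Rev. Mat. Iberoam.*, vol. 21, 2005.

[15] M. Laczkovich and D. Preiss, "α-variation and transformation into $C^n$ functions," *Indiana Univ. Math. J.*, vol. 34, 1985.

[16] J. Duda and L. Zajíček, "Curves in Banach spaces which allow a $C^2$ parametrization," arXiv:math/0603735.

[17] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[18] S. Tarama, "On the lemma of Colombini, Jannelli and Spagnolo," *Mem. Fac. Eng. Osaka City Univ.*, vol. 41, 2000.

[19] M. Ghisi and M. Gobbino, "Higher order Glaeser inequalities and optimal regularity of roots of real functions," arXiv:1107.2694.

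[20] M. R. Hestenes, "Extension of the range of a differentiable function," *Duke Math. J.*, vol. 8, 1941.

[21] E. Stiefel, "Über diskrete und lineare Tschebyscheff-Approximationen," *Numer. Math.*, vol. 1, 1959.

[22] L. Guibas, J. Hershberger, J. Mitchell, and J. Snoeyink, "Approximating polygons and subdivisions with minimum-link paths," *Int. J. Comput. Geom. Appl.*, vol. 3, 1993.
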